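\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pp}{\mathscr{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\A}[1]{\ensuremath{(\mathbf{A#1})}}
\newcommand{\IP}{\ensuremath{(\mathbf{IP})}}
\newcommand{\NN}{\ensuremath{(\mathbf{N}^2)}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}

\title{On Deterministic Embeddings in Optimal Dimension Reduction:\\ A Short Proof}
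\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multidimensional scaling and its relatives choose an embedding by minimizing a cost over pairs of data points. Murray and Pickarski showed that, for costs built from inner products or squared distances, the relaxation of this problem to randomized embeddings has minimizers, and that every minimizer is a map. We give a short, self-contained proof of their theorem. The idea is to embed each data point twice, independently, and to show that the two outcomes agree. For inner product costs this follows by taking their midpoint. For normed costs it follows by moving mass between them in both directions and applying the parallelogram identity. The proof uses no first-order optimality condition, no measurable selection and no derivative. In particular, continuity of the cost can replace all of the original smoothness and Hessian hypotheses.
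\end{abstract}

\section{Introduction}

Many methods of dimension reduction judge an embedding by how well it reproduces the relation between each pair of data points. Given a distribution $\mu$ on $\X=\R^d$, a target space $\Y=\R^m$ and a cost $c$, they look for a measurable map $T:\X\to\Y$ which minimizes
\begin{equation}\label{eqn:maps}
  \iint c(x,x',T(x),T(x'))\,\mu(dx)\mu(dx').
\end{equation}
For instance, the cost $(\langle x,x'\rangle-\langle y,y'\rangle)^2$ leads to principal component analysis, and $(|x-x'|-|y-y'|)^2$ to metric multidimensional scaling.

Energies of this form need not be weakly lower semi-continuous in $T$. Murray and Pickarski \cite{MP} therefore pass, as in optimal transportation, to the set $\Pi(\mu)$ of \emph{embedding plans}, the Borel probability measures on $\X\times\Y$ with first marginal $\mu$. Their relaxed problem is
\begin{equation}\label{DR}
  \min_{\pi\in\Pi(\mu)}\J(\pi),\qquad
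  \J(\pi):=\iint c(x,x',y,y')\,\pi(dx\,dy)\,\pi(dx'dy').
\end{equation}
A plan is \emph{deterministic} if it equals $\delta_{T(x)}(dy)\mu(dx)$ for a measurable $T$, in which case its energy is \eqref{eqn:maps}. Their main result \cite[Theorem 4.8]{MP} says that, for two large families of costs, \eqref{DR} has minimizers and all of them are deterministic.\footnote{Statement numbers, hypotheses and comparisons refer to the August 2024 arXiv version of \cite{MP}. We have not compared it with the journal text.}

The proof in \cite{MP} begins by showing that an optimal plan lives on the minimizers of a ``marginal problem'' $y\mapsto\int c(x,x',y,y')\pi(dx'dy')$, and that this function is $C^2$. For normed costs the plan is then split according to whether the Hessian of the marginal problem is invertible. The invertible part is treated by constructing branches of minimizers with the implicit function theorem, counting them, and exchanging mass between pairs of branches. The singular part needs a separate Taylor expansion along measurably selected null directions, under an additional hypothesis on $D^2_{yy'}c$.

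We prove the theorem without the marginal problem, the branches or the splitting. The steps are as follows.

\begin{enumerate}
  \item (Lemma \ref{lem:double}) Draw $x$ from $\mu$, and then draw two embeddings $y,z$ of $x$ independently according to $\pi$. It is enough to show that $y=z$ almost surely.
  \item (Proposition \ref{prop:IP}) For inner product costs, we compare $\pi$ with the plan which sends $x$ to $(y+z)/2$.
  \item (Proposition \ref{prop:N}) For normed costs, we compare $\pi$ with two plans. When $(x,y,z)$ lies in a small ball, one of them moves mass from $z$ to $y$ and the other from $y$ to $z$. The linear terms cancel when the two energies are added.
  \item (Theorem \ref{thm:main}) Combined with a compactness argument, these give the full theorem under weaker hypotheses.
\end{enumerate}

Section \ref{sec:existence} states the assumptions and proves that minimizers exist. Section \ref{sec:double} introduces the two draws and treats inner product costs. Section \ref{sec:normed} treats normed costs and ends with the main theorem and an extension to metric spaces. Section \ref{sec:conclusion} lists some remaining questions. No result of \cite{MP} is assumed.

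\subsection{Related Work}

Two ingredients of our proof come from \cite{MP}. The existence proof is a condensed form of their Theorems 2.8 and 2.9: the covering by cones is theirs, while we center normed problems with a ball in place of coordinate half-spaces. They also observed, in the discrete discussion opening their Section 4 and in their Proposition 4.1, that moving mass between two images of one point has a negative quadratic effect on a normed energy. They apply this to mass lying on two continuous graphs, and remove the linear term by means of the marginal problem. What we add is a way to make the exchange in an arbitrary plan, with no linear term to estimate.

For distance distortion costs, \eqref{DR} is the semi-relaxed Gromov--Wasserstein problem of \cite{VC}. Clark, Needham and Weighill \cite[Theorem 2]{CNW} proved that its minimizers exist and are maps when the source is a finite metric space, for a wide class of metric targets. Their Remark 3 points out the difficulty of removing finiteness, which Corollary \ref{cor:metric} below does for exponents $p<\infty$.

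The remaining devices are familiar from other settings. At a minimizer of an interaction energy, the quadratic form is nonnegative on perturbations which are admissible with both signs. Carrillo, Figalli and Patacchini \cite[Lemmas 2.4 and 2.6]{CFP} test this condition on small balls around points of the support, and Proposition \ref{prop:N} adapts that argument to a prescribed marginal. The law of the two draws is the conditionally independent coupling used in the gluing lemma \cite[Chapter 1]{Villani}. Removing randomization by averaging, under a convex loss, is the idea behind the Rao--Blackwell theorem. Conditional averages also appear in Gromov--Wasserstein quantization, where Beier and Eckstein \cite[Theorems 3.2 and 4.7]{BE} obtain optimal maps for the scalar product with squared loss.

\section{Existence of Relaxed Solutions}\label{sec:existence}

We use four textbook facts about Borel probability measures on complete separable metric spaces; see \cite{Billingsley,Kallenberg}.

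\begin{itemize}
  \item Each such measure is tight, and a tight sequence has a weakly convergent subsequence (Prokhorov's theorem).
  \item If $\pi_n\to\pi$ weakly, then $\pi_n\otimes\pi_n\to\pi\otimes\pi$ weakly. By the portmanteau theorem, $\J(\pi)\le\liminf_n\J(\pi_n)$ whenever $c$ is nonnegative and lower semi-continuous.
  \item Each $\pi\in\Pi(\mu)$ can be written as $\nu_x(dy)\mu(dx)$, where the $\nu_x$ are probability measures and $x\mapsto\nu_x(Q)$ is Borel for every Borel set $Q$ (disintegration).
  \item The support $\spt\rho$, consisting of the points all of whose neighborhoods have positive measure, is the smallest closed set of full measure. Moreover $\spt(\rho\otimes\rho)=\spt\rho\times\spt\rho$.
\end{itemize}

\subsection*{Assumptions}

Throughout, the cost is a real-valued Borel function $c(x,x',y,y')=\tilde c(x,x',s(y,y'))$ of one of the two types
\[
  \IP\quad s(y,y')=\langle y,y'\rangle,\qquad\qquad \NN\quad s(y,y')=|y-y'|^2 .
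\]
We keep the labels of \cite{MP} for the three hypotheses that we need.
\begin{itemize}
  \item[\A0] The function $\tilde c(x,x',\cdot)$ is strictly convex for $\mu\otimes\mu$-a.e.\ $(x,x')$.
  \item[\A1] The cost is nonnegative, and each compact $K\subset\X$ admits a nondecreasing unbounded function $f_K:[0,\infty)\to[0,\infty)$ with $\tilde c(x,x',t)\ge f_K(t)$ for $x,x'\in K$ and $t\ge0$.
  \item[\A3] For $\mu$-a.e.\ $x$, we have $\tilde c(x,x,t)>\tilde c(x,x,0)$ for all $t>0$.
\end{itemize}
Theorem 4.8 of \cite{MP} assumes all of these and three more: symmetry in $x,x'$ \A2, $C^2$ regularity with $|D^2c|\le C(1+c)$ \A4, and a negativity condition on $D^2_{yy'}c$ near $x=x'$ \A5. Of those three we keep only the continuity of $c$, which \A4 implies. As in the existence theorems of \cite{MP}, some plan must have finite energy; see Remark \ref{rem:hyp}.

\begin{theorem}[Existence]\label{thm:existence}
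Let $c$ be a lower semi-continuous cost of type \IP{} or \NN{} satisfying \A1, and suppose that $\inf_{\Pi(\mu)}\J<\infty$. Then \eqref{DR} has a minimizer.
\end{theorem}

\begin{proof}
Take a minimizing sequence $\pi_n$ with $\J(\pi_n)\le M<\infty$. Let $\nu_n$ be the $\Y$-marginal of $\pi_n$, and set
\[
  \omega(r):=\sup_n\,(\nu_n\otimes\nu_n)\{s(y,y')>r\}.
\]
For each compact $K$ and all large $r$, \A1 and Markov's inequality give $\omega(r)\le2\mu(K^c)+M/f_K(r)$. Hence $\omega(r)\to0$ as $r\to\infty$.

In the case \IP, cover $\R^m$ by closed cones $C_1,\dots,C_\ell$ within each of which all angles are at most $60^\circ$. Any two points of $C_i\cap\{|y|>r\}$ have inner product greater than $r^2/2$, so the square of the $\nu_n$-measure of this set is at most $\omega(r^2/2)$. Thus
\[
  \nu_n\{|y|>r\}\le\ell\sqrt{\omega(r^2/2)}.
\]

In the case \NN, fix $r_0>0$ with $\omega(r_0^2)<1/2$. By Fubini's theorem there are points $a_n$ with $\nu_n\{|y-a_n|\le r_0\}\ge1/2$. Translating $\pi_n$ in $y$ changes neither $\J(\pi_n)$ nor $\omega$, so we may take $a_n=0$. Since $|y|>r+r_0$ and $|y'|\le r_0$ imply $|y-y'|>r$, we get
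\[
  \nu_n\{|y|>r+r_0\}\le2\,\omega(r^2).
\]

In both cases $(\nu_n)$ is tight, and hence so is $(\pi_n)$. A subsequence converges weakly to some $\pi\in\Pi(\mu)$, which is a minimizer by lower semi-continuity.
\end{proof}

\section{The Doubled Plan}\label{sec:double}

If a plan is not deterministic, then two independent embeddings of the same point sometimes differ. All of our competitors are built from their joint law.

\begin{defn}
The \emph{doubled plan} of $\pi=\nu_x(dy)\mu(dx)$ is the probability measure
\[
  \sigma(dx\,dy\,dz):=\nu_x(dy)\,\nu_x(dz)\,\mu(dx)
\]
on $\X\times\Y\times\Y$. We write $w=(x,y,z)$ and $w'=(x',y',z')$ for points of this space.
\end{defn}

By construction, the $(x,y)$-marginal and the $(x,z)$-marginal of $\sigma$ both equal $\pi$, and its $x$-marginal is $\mu$.

\begin{lemma}\label{lem:double}
If $y=z$ for $\sigma$-a.e.\ $w$, then $\pi$ is deterministic.
\end{lemma}

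\begin{proof}
For $x$ in a Borel set $G$ of full $\mu$-measure, $\nu_x\otimes\nu_x$ is concentrated on the closed set $\{y=z\}$. That set then contains $\spt\nu_x\times\spt\nu_x$, so $\spt\nu_x$ is a single point $T(x)$. The map $T$ is Borel on $G$, because $T(x)\in Q$ exactly when $\nu_x(Q)=1$. Extend it by a constant outside $G$.
\end{proof}

\subsection{Inner product costs}

\begin{prop}\label{prop:IP}
Let $c\ge0$ be of type \IP{} and satisfy \A0. Then every minimizer $\pi$ of \eqref{DR} with $\J(\pi)<\infty$ is deterministic.
\end{prop}

\begin{proof}
Let $\bar\pi\in\Pi(\mu)$ be the image of $\sigma$ under $w\mapsto(x,\frac{y+z}2)$. The number $\langle\frac{y+z}2,\frac{y'+z'}2\rangle$ is the average of
\begin{equation}\label{eqn:four}
  \langle y,y'\rangle,\quad\langle y,z'\rangle,\quad\langle z,y'\rangle,\quad\langle z,z'\rangle .
\end{equation}
So \A0 gives, for $\sigma\otimes\sigma$-a.e.\ $(w,w')$,
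\begin{equation}\label{eqn:jensen}
  c\big(x,x',\tfrac{y+z}2,\tfrac{y'+z'}2\big)\le\tfrac14\big[c(x,x',y,y')+c(x,x',y,z')+c(x,x',z,y')+c(x,x',z,z')\big],
\end{equation}
with equality only if the four numbers \eqref{eqn:four} coincide. Against $\sigma\otimes\sigma$, the left side integrates to $\J(\bar\pi)$ and the right side to $\J(\pi)$. As $\J(\pi)$ is finite and minimal, equality holds in \eqref{eqn:jensen} almost everywhere. Therefore
\[
  \langle y-z,\,y'-z'\rangle=0\qquad\sigma\otimes\sigma\text{-a.e.}
\]
By continuity of the inner product, this holds on all of $\spt\sigma\times\spt\sigma$. Taking $w'=w$ shows that $y=z$ on $\spt\sigma$, and Lemma \ref{lem:double} applies.
\end{proof}

\section{Normed costs: maps via two-sided perturbations}\label{sec:normed}

The mechanism is easiest to see when $\pi$ has atoms at $(x,y)$ and $(x,z)$ with $y\ne z$. For small $\e>0$ and $\gamma=\e(\delta_{(x,y)}-\delta_{(x,z)})$, both $\pi+\gamma$ and $\pi-\gamma$ are plans. The average of their energies is
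\[
  \J(\pi)+2\e^2\big[\tilde c(x,x,0)-\tilde c(x,x,|y-z|^2)\big],
\]
so under \A3 one of them is cheaper than $\pi$, and we do not need to know which. For a general plan, the two projections of a small piece of $\sigma$ take the place of the two atoms.

\begin{prop}\label{prop:N}
Let $c\ge0$ be continuous, of type \NN, and satisfy \A3. Then every minimizer $\pi$ of \eqref{DR} with $\J(\pi)<\infty$ is deterministic.
\end{prop}

\begin{proof}
Given an open ball $B\subset\X\times\Y\times\Y$, let $\alpha$ and $\beta$ be the $(x,y)$-marginal and the $(x,z)$-marginal of the restriction $\sigma|_B$. Then $\alpha\le\pi$ and $\beta\le\pi$, and these two measures have the same $\X$-marginal. Hence, with $\gamma:=\alpha-\beta$, both $\pi+\gamma$ and $\pi-\gamma$ belong to $\Pi(\mu)$. Since $|\gamma|\le2\pi$ and $c\in L^1(\pi\otimes\pi)$, we may expand their energies. The terms linear in $\gamma$ cancel in the sum, and minimality gives
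\begin{equation}\label{eqn:parallelogram}
  0\le\frac{\J(\pi+\gamma)+\J(\pi-\gamma)}2-\J(\pi)
  =\iint c\,d\gamma\,d\gamma
  =\iint_{B\times B}\Delta(w,w')\,\sigma(dw)\sigma(dw'),
\end{equation}
where $\Delta$ is the continuous function
\[
  \Delta(w,w'):=c(x,x',y,y')-c(x,x',y,z')-c(x,x',z,y')+c(x,x',z,z').
\]
Suppose that $\Delta(w,w)<0$ at some $w\in\spt\sigma$. A small ball $B$ centered at $w$ then has $\sigma(B)>0$ and $\Delta<0$ on $B\times B$, which contradicts \eqref{eqn:parallelogram}. Thus, for $\sigma$-a.e.\ $w$,
\[
  0\le\Delta(w,w)=2\big[\tilde c(x,x,0)-\tilde c(x,x,|y-z|^2)\big].
\]
As the $x$-marginal of $\sigma$ is $\mu$, \A3 forces $y=z$ for $\sigma$-a.e.\ $w$, and Lemma \ref{lem:double} applies.
\end{proof}

We can now state the main result.

\begin{theorem}[Optimal plans are maps]\label{thm:main}
Let $\mu$ be any Borel probability measure on $\R^d$. Let $c$ be a continuous cost satisfying \A1, with $\inf_{\Pi(\mu)}\J<\infty$. Suppose that either
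\begin{itemize}
  \item $c$ is of type \IP{} and satisfies \A0, or
  \item $c$ is of type \NN{} and satisfies \A3.
\end{itemize}
Then \eqref{DR} has a minimizer, and every minimizer has the form $\delta_{T(x)}(dy)\mu(dx)$ for a measurable $T:\R^d\to\R^m$ which minimizes \eqref{eqn:maps}.
\end{theorem}

\begin{proof}
Theorem \ref{thm:existence} provides a minimizer, and Propositions \ref{prop:IP} and \ref{prop:N} show that every minimizer is deterministic. Its map minimizes \eqref{eqn:maps} because each measurable map induces a plan with the same energy.
\end{proof}

A cost of either type which satisfies \A0--\A5 is continuous and satisfies \A0, \A1 and \A3. Theorem \ref{thm:main} therefore contains \cite[Theorem 4.8]{MP}. It also covers the metric scaling cost $(|x-x'|-|y-y'|)^2$, which is not differentiable and so is excluded by \A4.

\begin{remark}\label{rem:hyp}
Finiteness of the infimum is explicit in \cite[Theorems 2.8 and 2.9]{MP} and implicit in \cite[Theorem 4.8]{MP}. It cannot be omitted. The cost $|x|^2+|x'|^2+|y-y'|^2+|y-y'|^4$ satisfies \A0--\A5, but if $\mu$ has infinite second moment then $\J\equiv\infty$ and every plan is a minimizer.

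Nor can \A0 be substituted for \A3 in the normed case of Theorem \ref{thm:main}. For $\mu=\delta_0$ and $\tilde c=(t-1)^2$, every map has energy $1$, while an even split between two points at unit distance has energy $1/2$.
\end{remark}

The argument for normed costs makes almost no use of Euclidean geometry, and so it also applies in the setting of \cite{CNW}.

\begin{corollary}\label{cor:metric}
Let $\mu$ be a Borel probability measure on a complete separable metric space $(\X,d_\X)$. Let $(\Y,d_\Y)$ be a metric space whose closed balls are compact, and suppose there is a compact $Q\subset\Y$ into which every point can be moved by an isometry of $\Y$. Let $c=|d_\X(x,x')-d_\Y(y,y')|^p$ with $1\le p<\infty$. If $\inf_{\Pi(\mu)}\J<\infty$, then \eqref{DR} has minimizers and all of them are deterministic.
\end{corollary}

\begin{proof}
With $s=d_\Y^2$, the cost satisfies \A3, and it satisfies \A1 with $f_K(t)=(\sqrt t-\diam K)_+^p$. Both spaces are complete and separable, so the proofs of Lemma \ref{lem:double} and Proposition \ref{prop:N} apply with $d_\Y$ as the distance. In the proof of Theorem \ref{thm:existence}, replace the translation by an isometry moving $a_n$ into $Q$. After increasing $r_0$ by $\diam Q$, all of the $a_n$ may be taken to be one fixed point of $Q$, which then plays the role of the origin.
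\end{proof}

\section{Conclusion}\label{sec:conclusion}

Once each point is embedded twice, the determinism of optimal embeddings reduces to the convexity inequality \eqref{eqn:jensen} for inner product costs and to the parallelogram identity in \eqref{eqn:parallelogram} for normed costs. The marginal problem of Murray and Pickarski is not needed for this purpose. It remains the source of their finer results on the form, smoothness and discontinuities of optimal maps, which are not part of the main theorem and which we have not addressed.

The proof suggests two questions.
\begin{itemize}
  \item For which $\mu$ and $c$ can $\int\min\{1,|y-z|^2\}\,d\sigma$ be bounded by a power of $\J(\pi)-\inf\J$? Such a bound would limit how random a nearly optimal embedding can be.
  \item Our competitors change the $\Y$-marginal of the plan. Is there a comparable construction for the Gromov--Wasserstein problem, where both marginals are fixed?
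\end{itemize}

\end{document}
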